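# The exact cost exponent of fixed-level subset simulation for linear Gaussian series systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset simulation is commonly said to estimate a failure probability $P_F$ with about $|\log P_F|^r$ samples, where $2\le r\le 3$. The exponent $r$ is determined here, as $P_F\to0$, for series systems of finitely many linear limit states in Gaussian variables. The thresholds are fixed in advance with conditional probability $p_0$, every seed starts a chain of $1/p_0\ge3$ states, and the chains use conditional sampling with limiting acceptance rate $A$. Then $r=\max\{2,1/\kappa\}$, where $\kappa$ solves an explicit scalar equation in $p_0$ and $A$. The ratio of the estimate to $P_F$ tends in probability to one above this exponent and to zero below it. For $p_0=0.1$, the exponent leaves 2 at $A\approx0.39$, passes 3 at $A\approx0.49$ and is infinite from $A\approx0.61$. Whenever $r>2$, as for the customary $p_0=0.1$ and $A=0.44$, a bounded coefficient of variation costs a positive power of $1/P_F$. The lower bounds extend to reversible samplers whose steps have a limit law, including a scaled modified Metropolis algorithm. Lower bounds are also proved for adaptive thresholds, with one linear limit state and prescribed proposal spreads.

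*Keywords:* Subset simulation; Reliability; Markov chain Monte Carlo; Acceptance rate; Sample complexity; Branching random walk

## 1. Introduction

Many reliability problems reduce to computing

$$P_F=P(Y(\theta)>y),\tag{1}$$

where $\theta$ has distribution $q$, $Y$ is a response quantity and $y$ is a high threshold. Subset simulation, introduced by Au and Beck [1], reaches this event through $m=\log P_F/\log p_0$ nested events of conditional probability $p_0$. Each is populated by short Markov chains. Eq. (36) of [1] gives a rough count of the total number of samples needed for a fixed coefficient of variation (c.o.v.):

$$N_T\propto|\log P_F|^r,\qquad r\le3.\tag{2}$$

The calculation treats different chains of one level as uncorrelated, and it leaves $r$ undetermined. Eq. (2) has since become the standard description of the cost [2,3]. Separately, rules have been developed for tuning the chains. An acceptance rate between 0.3 and 0.5 is recommended for the modified Metropolis algorithm [4], and 0.44 is the usual target [5] for conditional sampling [5,6]. We ask what $r$ actually is, and whether it depends on the tuning.

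The rigorous results known to us do not answer this. Central limit theorems for splitting algorithms [7,8] keep $P_F$ fixed. Variance bounds that control the growth in $m$ require mixing conditions [9,10]. The recent $O(m^3)$ bound for waste-free sequential Monte Carlo [11] assumes a spectral gap and uses chains of length of order $m^2$. The counterexamples of Breitung [12] rest on a misleading geometry of $Y$. For splitting of Markov trajectories, conditions for logarithmic efficiency are known [13,14], but they do not resolve powers of $|\log P_F|$.

In this paper $r$ is found for linear Gaussian series systems, with fixed thresholds, chains of integer length $L=1/p_0\ge3$, and conditional sampling. Write the limiting acceptance rate as $A=2\Phi(-s/2)$, where $\Phi$ is the standard Normal distribution function. Let $\kappa$ be the largest root in $[0,1)$ of

$$\sum_{j=0}^{L-1}e^{-js^2\kappa(1-\kappa)/2}=L^{1-\kappa}.\tag{3}$$

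Then the exponent for accuracy in probability is

$$r=\max\{2,1/\kappa\},\tag{4}$$

with $1/0=\infty$. It depends neither on the dimension nor on the number of components, and it takes every value in $[2,\infty]$. If accuracy is measured by the c.o.v., then no power of $|\log P_F|$ suffices once $r>2$. Thus Eq. (2) can fail for a single half-space under the standard tuning.

Several ideas are borrowed. The regimes $\kappa>1/2$, $0<\kappa<1/2$ and $\kappa=0$ correspond to the fully pushed, semi-pushed and pulled fronts of population dynamics [15,16]. The mechanism in Section 6.1 is the one behind the tail of the total progeny of a killed branching random walk [17]. We also use size-biased ancestral lines [18] and the reversal of an annealing sequence [19]. The distinction between variance and accuracy in probability is developed for importance sampling in [20].

## 2. Subset simulation procedure

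Assume that $Y$ has a continuous distribution, unbounded above. Put $u(y)=-\log P(Y>y)$ and $U=u(Y)$, so that $U$ is standard exponential. Fix an integer $L\ge3$, and let

$$a=\log L,\qquad F_k=\{U>ka\}=\{Y>y_k\},\qquad q_k=q(\cdot\,|F_k).$$

The target is $F_m$, so $P_F=L^{-m}$. We write $q_k(f)$ for the integral of $f$. The *height* of a state at level $k$ is $U-ka$.

At level $k$ a candidate $\tilde\theta$ is drawn from a kernel $T_k(\theta,\cdot)$ that is reversible with respect to $q$. It is accepted if it lies in $F_k$. The resulting kernel $K_k$ is reversible with respect to $q_k$. The procedure is as follows.

1. Draw $N$ independent level-0 samples from $q$.
2. For $k=1,\dots,m$, call the level-$(k-1)$ samples lying in $F_k$ the level-$k$ *seeds*, and let $S_k$ be their number. If $k<m$, run from each seed a $K_k$-chain of $L$ states, the seed included. These states are the level-$k$ samples.

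This is the setting of [1, Section 6], with one convention: the chain length is exactly $L$, and the number of samples in a level is allowed to fluctuate, as in generalized splitting [21]. The estimate $\tilde P_F$ is the product of the observed fractions $S_1/N$ and $S_{k+1}/(LS_k)$, and is zero if the seeds die out. Hence

$$Z:=\tilde P_F/P_F=LS_m/N.\tag{5}$$

By induction, the level-$k$ samples have mean measure $Nq_k$ and the seeds have mean measure $(N/L)q_k$. So $EZ=1$, and the expected total number of samples is $N_T=mN$. We write $\delta^2=E(Z-1)^2$ for the squared c.o.v. Since $Z$ is an average of $N$ independent runs with $N=1$, the product $N\delta^2$ does not depend on $N$.

Limits are taken as $m\to\infty$. Positive constants $c,C$ may change from line to line, but do not depend on $k$, $m$ or $N$.

## 3. Markov chain steps at high levels

### 3.1. The limiting step

The lower bounds for fixed thresholds need only the following property.

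**Assumption 1.** There is a random variable $\xi$, with finite variance and $Ee^{\xi}=1$, for which the following holds. Given $\varepsilon>0$, let $E_k$ be the set of $\theta\in F_k$ at which the law of $U(\tilde\theta)-U(\theta)$ is farther than $\varepsilon$ from that of $\xi$ in the quadratic Wasserstein distance. Then there is $c_\varepsilon>0$ such that $q_k(E_k)\le e^{-c_\varepsilon k}$ for all large $k$.

Let $J$ be uniform on $\{0,\dots,L-1\}$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $J$. With $\psi(t)=Ee^{t\xi}$, define

$$\zeta=a+\sum_{i=1}^J\xi_i,\qquad G(t)=Ee^{t\zeta}=L^{t-1}\sum_{j=0}^{L-1}\psi(t)^j,\qquad \kappa=\max\{t\in[0,1]:G(t)\le1\}.\tag{6}$$

The function $G$ is strictly convex, with $G(0)=1$ and $G(1)=L$. Thus $\kappa<1$, and $\kappa>0$ exactly when $E\zeta<0$.

### 3.2. Linear Gaussian series systems

By such a system we mean

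$$q=\mathcal N(0,I_n),\qquad Y(\theta)=\max_{i\le M}\langle\alpha_i,\theta\rangle,\tag{7}$$

with fixed, distinct, nonzero vectors $\alpha_i$, scaled so that $\max_i|\alpha_i|=1$. Those of length one are called *dominant*. Conditional sampling uses the candidate

$$\tilde\theta=\rho_k\theta+\sigma_kz,\qquad z\sim\mathcal N(0,I_n),\quad 0<\sigma_k\le1,\quad\rho_k=(1-\sigma_k^2)^{1/2}.\tag{8}$$

**Proposition 1.** *For the system (7), $y_k^2\sim2ak$, and Assumption 1 holds in the following cases.*

*(a) Conditional sampling with $\sigma_ky_k\to s\in(0,\infty)$. Here $\xi\sim\mathcal N(-s^2/2,s^2)$, so $\psi(t)=e^{-s^2t(1-t)/2}$.*

*(b) The modified Metropolis algorithm of [1], with uniform proposals of half-width $l_k$, where $l_ky_k\to l\in(0,\infty)$, provided every dominant vector equals $\alpha$ or $-\alpha$. Here*

$$\psi(t)=\prod_{j=1}^n\left[1-\frac12\int_0^1\big(1-e^{-tl|\alpha(j)|x}\big)\big(1-e^{-(1-t)l|\alpha(j)|x}\big)\,dx\right].\tag{9}$$

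The proof is in Appendix A.1. In case (a), Eq. (6) reduces to Eq. (3). The height is standard exponential under $q_k$, so the stationary acceptance rate tends to $E\min\{1,e^\xi\}=2\Phi(-s/2)$. The acceptance rate decreases in $\sigma_k$, by the Hermite expansion of the indicator of $F_k$. The scaling in (a) is therefore equivalent to convergence of the acceptance rate to a value $A\in(0,1)$.

## 4. Ancestral lines

The basic idea is to follow a failure sample backwards. At each level the threshold drops by $a$ and the chain makes $J$ steps, so away from the threshold the height changes by about $\zeta$. Over $m$ levels, a typical line then reaches a height of about $\kappa^{-1}\log m$. A run with $N_T$ samples rarely contains a height much above $\log N_T$. If $N_T$ is well below $m^{1/\kappa}$, the run therefore lacks the lines that carry the mean.

The *line* of a level-$m$ seed consists, for each $k=1,\dots,m-1$, of the initial part of the level-$k$ chain that leads to its level-$(k+1)$ ancestor seed. Define the *backward process* by starting from $q_m$ and, for $k=m-1,\dots,1$ in turn, making $J_k$ steps of $K_k$. The $J_k$ are independent copies of $J$.

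**Lemma 1.** *For every nonnegative function $f$ of a line,*

$$E\Big[\frac LN\sum_{\text{level-}m\text{ seeds}}f(\text{line})\Big]=E f(\text{backward process, read in reverse}).$$

**Proof.** The lines that make $j_k$ steps at level $k$ have mean measure $N$ times the path measure

$$q\,1_{F_1}K_1^{j_1}\,1_{F_2}K_2^{j_2}\cdots K_{m-1}^{j_{m-1}}1_{F_m}.$$

The measure $1_{F_k}(\theta)q(d\theta)K_k(\theta,d\theta')$ is symmetric, so the steps can be reversed one at a time. This gives $L^{-m}q_mK_{m-1}^{j_{m-1}}\cdots K_1^{j_1}$. The other indicators equal one because the sets are nested. Multiply by $L$ and sum over the $L^{m-1}$ choices of $(j_k)$. □

Fix $\varepsilon$ and $H$. Call a state at level $k$ *exceptional* if $m/2\le k<m$ and the state either lies in $E_k$ or has height above $H$. Let $\mathcal B$ be the event that the run contains an exceptional sample. Let $\pi$ be the probability that the backward process visits an exceptional state. For large $m$, the mean measures and Lemma 1 give

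$$P(\mathcal B)\le N_T\big(e^{-H}+e^{-c_\varepsilon m/2}\big),\qquad E[Z1_{\mathcal B}]\ge\pi.\tag{10}$$

Since $EZ=1$, the Markov and Cauchy–Schwarz inequalities yield

$$P(Z>\eta)\le P(\mathcal B)+\frac{1-\pi}{\eta}\quad(\eta>0),\qquad EZ^2\ge\frac{\pi^2}{P(\mathcal B)}.\tag{11}$$

We use Cramér's lower bound [22] in the following form. Suppose that a logarithmic moment generating function $\Lambda$ is finite near $t$, and let $v=\Lambda'(t)$. Then the mean of $B$ independent copies lies in any given neighbourhood of $v$ with probability at least $\exp\{-B(tv-\Lambda(t))-o(B)\}$.

**Lemma 2.** *Under Assumption 1, let $\kappa<t<1$. There are $\varepsilon,c,C>0$ such that, for large $m$ and all $H\ge1$,*

$$1-\pi\le(1-ce^{-tH})^{\lfloor m/(CH)\rfloor}.$$

**Proof.** Since $\log G(t)>0=\log G(0)$, convexity gives $v=(\log G)'(t)>0$. Choose $v'\in(0,v)$ with $tv-\log G(t)<tv'$. By Cramér's bound, for a large $B$ and $D=Bv'$,

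$$P(\zeta_1+\dots+\zeta_B>D+1)>e^{-tD}.$$

For a large $R$, the strict inequality survives if we also require the absolute values of all the $\xi_i$ involved to sum to less than $R-1$.

Run the backward process for $B$ levels from any state of height at least $R$, drawing the $J_k$ first. Until it visits a set $E_k$, couple each candidate increment of $U$ with a fresh copy of $\xi$, with conditional mean absolute difference at most $\varepsilon$. Afterwards draw the copies independently. The absolute differences up to that visit total more than 1 with probability at most $BL\varepsilon$.

If they total at most 1, the event above occurs and no $E_k$ is visited, then no candidate is rejected and the height rises by more than $D$. So for small $\varepsilon$, with probability at least $e^{-tD}$, the process visits some $E_k$ or gains $D$ in height.

From an arbitrary state, height $R$ is reached if $J_k=0$ at $\lceil R/a\rceil$ consecutive levels. Follow these levels by $\lceil H/D\rceil$ blocks as above. This attempt takes $O(H)$ levels. Whatever the past, it meets an exceptional state with probability at least $ce^{-tH}$. For a suitable $C$, the levels $m/2\le k<m$ allow $\lfloor m/(CH)\rfloor$ attempts. □

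## 5. Statistical properties of the estimator

### 5.1. Lower bounds on the cost

**Proposition 2.** *For the procedure of Section 2:*

*(a) $P(Z>0)\le LN/m$.*

*If Assumption 1 holds, then also:*

*(b) If $N_T\le m^{r'}$ for some $r'<1/\kappa$, then $Z\to0$ in probability.*

*(c) If $E\zeta>0$, there is $c>0$ such that $Z\to0$ in probability whenever $N\le P_F^{-c}$.*

*(d) If $\kappa<1/2$, there is $c>0$ such that $\delta^2\ge P_F^{-c}/N$ for all large $m$ and all $N$.*

**Proof.** (a) Let $f_k(\theta)$ be the probability that a level-$k$ seed at $\theta$ has a level-$m$ seed among its descendants. Set $f_k=0$ outside $F_k$ and $f_m=1_{F_m}$, and put $v_k=q_k(f_k)$. Apply the union bound to the $L$ states of a chain, subtracting the probability that states 0 and 2 both succeed. By reversibility and Jensen's inequality,

$$v_k\le Lq_k(f_{k+1})-q_k\big((K_kf_{k+1})^2\big)\le v_{k+1}-v_{k+1}^2/L^2.$$

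Hence $1/v_k\ge1/v_{k+1}+L^{-2}$, and so $v_1\le L^2/m$. Finally, $P(Z>0)\le(N/L)v_1$.

(b) Choose $r''>r'$ and $t\in(\kappa,1)$ with $tr''<1$, and set $H=r''\log m$. Eq. (10) gives $P(\mathcal B)\to0$, and Lemma 2 gives $\pi\to1$. Apply Eq. (11).

(c) Take $\varepsilon=E\zeta/(2L)$. Only downward candidates are rejected, so each actual increment of $U$ is at least the candidate increment. From the first visit of the backward process to a set $E_k$, replace the candidate increments by independent copies of $\xi$. The increments then have conditional means at least $E\xi-\varepsilon$ and bounded conditional variances.

By Chebyshev's inequality, their sum over $\lfloor m/2\rfloor-1$ levels, together with the gains $a$, is at least $(E\zeta-L\varepsilon)m/2-O_P(\sqrt m)$. Thus $\pi\to1$ for $H=mE\zeta/8$. For small $c$, Eq. (10) gives $P(\mathcal B)\to0$, and Eq. (11) applies.

(d) Take $N=1$, $t\in(\kappa,1/2)$ and $H=\eta m$, with $\eta>0$ small. Then $\pi\ge ce^{-tH}$ by Lemma 2, while $P(\mathcal B)\le2me^{-H}$. Eq. (11) gives

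$$EZ^2\ge c\,m^{-1}e^{(1-2t)\eta m}.$$

The claim follows because $N\delta^2$ does not depend on $N$. □

Correlation within a chain can inflate a variance by a factor of at most $L$. Eqs. (28) and (33) of [1] would therefore give $N\delta^2=O(m^2)$ to leading order in $N$. Part (d) shows that the dependence between different chains cannot be neglected.

### 5.2. The exact exponent

Consider now the setting of Proposition 1(a). For a dominant vector $\alpha$, let $F_k'=\{\langle\alpha,\theta\rangle>y_k\}$. Let $K_k'$ be $K_k$ with all moves between $F_k'$ and $F_k\setminus F_k'$ rejected. It is still reversible with respect to $q_k$. Define

$$h_m=1_{F_m'},\qquad h_k=1_{F_k}\sum_{j=0}^{L-1}(K_k')^jh_{k+1}.\tag{12}$$

Then $h_k$ vanishes outside $F_k'$, depends only on $\langle\alpha,\theta\rangle$, and satisfies $q_k(h_k)=q_m(h_m)\le1$. When $M=1$, it is the expected number of level-$m$ seeds descending from a level-$k$ seed. The following bound is proved in Appendix A.2.

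**Lemma 3.** *If $p>1$ and $p(1-\kappa)<1$, then $q_k(h_k^p)\le C$ for $1\le k\le m$.*

**Proposition 3.** *Apply the procedure of Section 2 to the system (7), using conditional sampling with $\sigma_ky_k\to s\in(0,\infty)$. Define $r$ by Eqs. (3) and (4).*

*(a) If $N_T\le m^{r'}$ for some $r'<r$, then $Z\to0$ in probability.*

*(b) If $N_T\ge m^{r'}$ for some $r'>r$, then $E|Z-1|\to0$.*

*(c) If $\kappa<1/2$, then $N\delta^2\ge P_F^{-c}$ for large $m$. If $\kappa>1/2$ and $M=1$, then $cm\le N\delta^2\le Cm$ for large $m$.*

**Proof.** Part (a) and the first claim of (c) follow from Propositions 1 and 2.

For (b), choose $p\in(1,2]$ with $p(1-\kappa)<1$ and $(r'-1)(p-1)>1$. This is possible because $r'>r$, and it gives $mN^{1-p}\to0$. Let $Q_k=1_{F_k}\sum_{j<L}K_k^j$, and let $g_k$ be the sum of the functions $h_k$ over the dominant vectors. We first show that

$$q_k\big(|Q_kg_{k+1}-g_k|\big)\le Ce^{-ck}.\tag{13}$$

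Fix a dominant $\alpha$. Run $K_k$ and $K_k'$ from the same $q_k$-distributed state with the same noise. By stationarity and reversibility, the chains separate within $L-1$ steps with probability at most

$$2L^{k+1}\sum_{\alpha_i\ne\alpha}P\big(\langle\alpha,\theta\rangle+\langle\alpha_i,\tilde\theta\rangle>2y_k\big),\qquad\theta\sim q.$$

The variable in each term is centred Gaussian, with variance at most $2+2\max\{0,\langle\alpha,\alpha_i\rangle\}<4$. Since $y_k^2\sim2ak$, the bound is at most $Ce^{-ck}$. Both chains are stationary, so Hölder's inequality and Lemma 3 give Eq. (13).

Next, $g_m$ counts the dominant half-spaces containing $\theta$. The non-dominant half-spaces and all pairwise intersections have probability $o(P_F)$. Hence $q_m(|g_m-1|)\to0$.

Fix $k_0$, and redefine $g_k=Q_kg_{k+1}$ for $k<k_0$. Then $q_1(g_1)=q_m(g_m)\to1$, and $q_k(g_k^p)\le C(k_0)$ for all $k$. Let $W_k$ be $L/N$ times the sum of $g_k$ over the level-$k$ seeds. Centring the contribution of each chain at its conditional mean gives

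$$W_m-q_1(g_1)=\mathcal M+\sum_{k=k_0}^{m-1}\frac LN\sum_{\text{level-}k\text{ seeds}}(Q_kg_{k+1}-g_k).\tag{14}$$

Here $\mathcal M$ is a sum of martingale differences, one for each level-0 sample and one for each chain. For a level-$k$ chain $\theta_0,\dots,\theta_{L-1}$, the difference is

$$\frac LN\Big[\sum_{j<L}g_{k+1}(\theta_j)-Q_kg_{k+1}(\theta_0)\Big].$$

The von Bahr–Esseen inequality [23] states that $E|\sum D_i|^p\le2\sum E|D_i|^p$ for martingale differences and $1\le p\le2$. With the mean measures of Section 2, it gives

$$E|\mathcal M|^p\le CN^{1-p}\sum_{k=1}^mq_k(g_k^p)\le C(k_0)\,mN^{1-p}.\tag{15}$$

By Eq. (13), the last term of Eq. (14) has mean absolute value at most $Ce^{-ck_0}$. Also $E|Z-W_m|\le q_m(|g_m-1|)\to0$. Therefore $\limsup E|Z-1|\le Ce^{-ck_0}$. Letting $k_0\to\infty$ proves (b).

If $M=1$, then $K_k'=K_k$ and $Z-1=\mathcal M$. For $\kappa>1/2$, Eq. (15) applies with $p=2$ and gives $N\delta^2\le Cm$. Conversely, Proposition 2(a) with $N=1$ gives $EZ^2\ge1/P(Z>0)\ge m/L$. □

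## 6. Adaptive choice of the thresholds

In practice the thresholds are sample quantiles. Let $N$ be a multiple of $L$. Of the $N$ samples at level $k-1$, the $N/L$ with the largest $U$ become seeds, with ties broken by any rule. Let $b_k$ be the largest $U$ among the others. Each seed starts a chain of $L$ states, in which a candidate is accepted if $U>b_k$.

The run reports $L^{-k}$ for an event of true probability $e^{-b_k}$, so its error factor at level $k$ is $e^{b_k-ka}$. To estimate $P(F_m)$, it stops at the first level $\tau$ with at least $N/L$ samples in $F_m$. It returns $L^{-\tau}$ times the fraction of samples in $F_m$, or zero if it never stops.

Throughout this section $M=1$ in Eq. (7). The candidates are those of Eq. (8), with deterministic spreads satisfying $\sigma_ky_k\to s\in(0,\infty)$.

Attach an independent Gaussian noise to every potential step of the run. The *free tree* of a seed is generated from these noises by accepting every candidate and making every sample a seed. A line of the free tree is also a line of the run as long as each of its new states exceeds the thresholds of its own level and the next.

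### 6.1. Accuracy of the probability curve

**Proposition 4.** *In this setting, suppose that $\kappa>0$ and $mN\le m^{r'}$ for some $r'<1/\kappa$. Then $\max_{k\le m}|b_k-ka|\to\infty$ in probability.*

**Proof.** Fix $C_0>0$, and choose $\omega>1/(1-\kappa)$ with $(r'-1)(\omega-1)<1$. Call a line of a free tree *safe* if all its states after the root have height above $a+C_0$. We prove the following claim for large $m$ and $m/2\le k\le m$:

> With probability at least $cN^{-\omega}$, a level-$k$ seed of height at least $-C_0$ has more than $N$ safe lines ending at one level, at most $C\log m$ levels later.

The value of $Y$ at each node is nondecreasing in its value at the root. We may therefore take the root height to be $-C_0$. We use embedded branching processes, as in [24].

*Blocks.* First suppose that the increments of $U$ are independent copies of $\xi$. Since $\psi(t)=\psi(1-t)$, the expected sum of $e^{t\times\text{height change}}$ over the $L$ seeds produced by one seed is $G(1-t)$. The function $\Lambda(t)=\log G(1-t)$ vanishes at $t=1$ and $t=1-\kappa$, with slopes $v_1>0$ and $-v_2<0$, respectively.

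Take either zero $t$, put $v=\Lambda'(t)$, and fix a small $\varepsilon>0$. Apply Cramér's bound to a uniformly chosen line. For large $B$, the expected number of seeds $B$ levels later whose height change is within $B\varepsilon$ of $Bv$ exceeds

$$\mu=e^{-B(tv+\varepsilon)}.$$

For large $R$, this remains true if we count only lines staying within $R$ of their initial height.

By the convergence shown in Appendix A.1, the same holds in the actual free tree for large $m$, uniformly over levels at least $m/2$ and initial heights $O(\log m)$. Thin the counted descendants at random so that their mean number is exactly $\mu$ from every such initial state.

After $i$ blocks the count $X_i$ has mean $\mu^i$. Each parent contributes at most $L^B$ descendants, so

$$\operatorname{Var}X_{i+1}\le\mu^2\operatorname{Var}X_i+L^B\mu^{i+1}.$$

As $\mu\ne1$, this gives $\operatorname{Var}X_i\le C\max\{\mu^i,\mu^{2i}\}$. By the Paley–Zygmund inequality,

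$$P(X_i>\mu^i/2)\ge c\min\{1,\mu^i\}.\tag{16}$$

*Multiplying.* For $t=1-\kappa$ we have $\mu>1$. Take the least $i$ with $\mu^i\ge2N$. By Eq. (16), one seed produces more than $N$ descendants with probability at least $c$. At the ends of the blocks, the loss of height is at most

$$H:=iB(v_2+\varepsilon)=\frac{v_2+\varepsilon}{(1-\kappa)v_2-\varepsilon}\log N+O(1).$$

*Climbing.* For $t=1$, use $\lceil H/(B(v_1-\varepsilon))\rceil$ blocks. By Eq. (16), some descendant gains height $H$ with probability at least

$$c\exp\Big\{-H\,\frac{v_1+\varepsilon}{v_1-\varepsilon}\Big\}\ge cN^{-\omega},$$

provided that $\varepsilon$ is small enough.

Since $\xi$ is Gaussian, the first candidate of the root gives, with probability at least $c$, a seed whose height exceeds $R+a+C_0$ by between 1 and 2. Let this seed climb, and then let one successful descendant multiply. All the resulting lines are safe, which proves the claim.

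Now condition on the run up to the selection of the level-$k$ seeds, with $|b_k-ka|\le C_0$. Their $N/L$ free trees are independent. If $b_i\le ia+C_0$ throughout the following $C\log m$ levels, every safe line there is a line of the run. A level has only $N$ samples, so all these trees must fail the event in the claim. This has probability at most $\exp(-cN^{1-\omega})$. Using disjoint stretches of levels in $[m/2,m]$, we obtain

$$P\Big(\max_{k\le m}|b_k-ka|\le C_0\Big)\le\exp\big(-cN^{1-\omega}m/\log m\big)\to0.\qquad\square$$

### 6.2. Mean square error

For the c.o.v., adaptation has a cost at every acceptance rate.

**Proposition 5.** *In this setting, for every $s$, if $N=P_F^{-o(1)}$ then the adaptive estimate satisfies*

$$E(\tilde P_F/P_F-1)^2\ge P_F^{-1+o(1)}.$$

**Proof.** Fix $\varepsilon>0$. The first level-0 sample has $Y>(1+\varepsilon)y_m$ with probability $P_F^{(1+\varepsilon)^2+o(1)}$. Condition on such a value. Before the run stops, every sample in $F_m$ becomes a seed and every candidate in $F_m$ is accepted. Seeds are retained, so either the run stops before level $k_1=\lceil\varepsilon m\rceil$, or this sample is a level-$k_1$ seed.

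In the second case, consider its free tree over $d=\lceil\log N/a\rceil=o(m)$ levels from $k_1$. The tree has at most $2LN$ states, of which at least $N$ are at its last level. At each state $Y$ is Gaussian, with variance at most

$$L\sum_{k=k_1}^{k_1+d}\sigma_k^2=O(d/k_1)=o(1)$$

and mean at least $(1+\varepsilon-o(1))y_m$. Since $y_m^2\sim2am$ and $\log N=o(m)$, a union bound shows that all these states lie in $F_m$ with probability tending to one.

On that event $\tau\le k_1+d$. In both cases $\tilde P_F\ge L^{-\tau-1}\ge P_F^{\varepsilon+o(1)}$. Hence

$$E\tilde P_F^2\ge P_F^{(1+\varepsilon)^2+2\varepsilon+o(1)}.$$

Let $\varepsilon\to0$ and use $(x-1)^2\ge x^2/2-1$. □

On the logarithmic scale, this is the relative mean square error of direct Monte Carlo with $P_F^{-o(1)}$ samples. The bound is caused by very rare runs. It contrasts with the order $m/N$ for fixed thresholds when $\kappa>1/2$.

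## 7. Examples

### 7.1. Example 1: Conditional sampling

By Eq. (3), the three boundaries are

$$r=2\iff\sum_{j<L}e^{-js^2/8}\le L^{1/2},\qquad r\le3\iff\sum_{j<L}e^{-js^2/9}\le L^{2/3},\qquad r<\infty\iff s^2>\frac{4\log L}{L-1}.$$

Table 1 converts them to acceptance rates. For each $t\in(0,1)$, $G(t)$ decreases continuously in $s$ from $L^t$ to $L^{t-1}$. So every exponent in $[2,\infty]$ occurs for every $L$.

**Table 1.** Critical acceptance rates, and the exponent at $A=0.44$ (rounded values).

| $p_0$ | $r=2$ up to | $r=3$ at | $r=\infty$ from | $r$ at $A=0.44$ |
|---|---|---|---|---|
| 1/3 | 0.23 | 0.33 | 0.46 | 17 |
| 1/5 | 0.30 | 0.40 | 0.53 | 4.1 |
| 1/10 | 0.39 | 0.49 | 0.61 | 2.3 |
| 1/20 | 0.48 | 0.58 | 0.69 | 2 |

The first-excursion problem for the linear oscillator in [1, Section 8.1] has the form (7), since the displacement at each time step is linear in the excitation. With conditional sampling, the table applies to it as the displacement threshold grows.

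### 7.2. Example 2: Modified Metropolis algorithm

Let $Y=n^{-1/2}\sum_j\theta(j)$, with the scaling of Proposition 1(b). As $n\to\infty$, Eq. (9) tends to $e^{-l^2t(1-t)/6}$. This is the Gaussian formula with $s=l/\sqrt3$. For instance, take $p_0=0.1$ and $l<2.37$. Then $G(1/3)>1$ for every sufficiently large fixed $n$. By Proposition 2(b), a budget of order $|\log P_F|^3$ gives $\tilde P_F/P_F\to0$ in probability.

### 7.3. Discussion of results

For $p_0=0.1$, the first two transitions lie inside the commonly used range 0.3–0.5 of acceptance rates. Within the setting of Proposition 3, a fixed acceptance rate that is too low leaves the exponent at 2, whereas one that is too high changes it. The critical rate also depends strongly on $p_0$, so the two parameters should be chosen together. These statements are asymptotic. We have not estimated how small $P_F$ must be for the differences to become appreciable.

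## 8. Conclusions

For linear Gaussian series systems with fixed thresholds and conditional sampling, the cost exponent of subset simulation is $\max\{2,1/\kappa\}$. It is governed by how high the ancestors of a failure sample stood above their thresholds. Tuning can thus change the order of the cost, even when the failure region is a half-space.

For the modified Metropolis algorithm and for adaptive thresholds, only lower bounds have been proved. Matching upper bounds in those cases, and spreads adapted during the run, are not treated here.

## Appendix A

Write $w(y)=-\log\Phi(-y)$. We use the standard facts $w'(y)>\max\{y,0\}$, $0<w''<1$, and $w'(y)\sim y$ as $y\to\infty$.

### A.1. Proof of Proposition 1

Let $M_0$ be the number of dominant vectors. By inclusion–exclusion, $P(Y>y)\sim M_0\Phi(-y)$. So $u-w$ is bounded on $\mathbb R$ and converges at $+\infty$, and $y_k^2\sim2ak$.

Suppose that $\theta_k/y_k\to\alpha$, a dominant vector, along some sequence of levels. Put $\Delta_k=y_k(\tilde\theta-\theta_k)$. In both cases $\Delta_k$ has bounded moments of all orders and converges in law to a vector $\Delta$.

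In case (a), $\Delta=-s^2\alpha/2+sz$. In case (b), the components of $\Delta$ are independent. The $j$th is obtained by drawing $x$ uniformly from $[-l,l]$, keeping it with probability $\min\{1,e^{-\alpha(j)x}\}$, and replacing it by zero otherwise.

On a cone around $\alpha$, $Y$ equals $\langle\alpha,\cdot\rangle$. Hence $U(\tilde\theta)-U(\theta_k)$ converges in law to $\xi=\langle\alpha,\Delta\rangle$. Direct integration gives the stated $\psi$, which is the same for all dominant vectors. Since $Y$ is 1-Lipschitz and $w''<1$, the increment is bounded in absolute value by $C(1+|\Delta_k|^2)$. The convergence therefore holds in the quadratic Wasserstein distance.

It follows that for each $\varepsilon$ there is a neighbourhood $O$ of the dominant vectors such that, for large $k$, no $\theta\in E_k$ has $\theta/y_k\in O$. The only points with $Y(x)\ge1$ and $|x|\le1$ are the dominant vectors. By compactness, there is $\eta>0$ such that $Y(x)\ge1$ and $|x|^2\le1+\eta$ imply $x\in O$. Thus

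$$q_k(E_k)\le L^kP\big(|\theta|^2>(1+\eta)y_k^2\big)=e^{-(\eta+o(1))ak}.\qquad\square$$

### A.2. Proof of Lemma 3

We work with $y=\langle\alpha,\theta\rangle>y_k$, which is a Markov chain under $K_k'$. Put $x_k=w(y)-ka$. We have $y_k\ge y_1>0$ and $\Phi(-y_k)\le L^{-k}\le M\Phi(-y_k)$, so $x_k\in[0,\log M]$ at $y=y_k$.

Choose $\lambda\in(1-\kappa,1/p)$ and put $V_k=e^{\lambda x_k}$. It suffices to prove that $h_k\le CV_k$. Indeed, $w(y)$ is standard exponential under $q$, so this gives

$$q_k(h_k^p)\le C\int_0^\infty e^{(p\lambda-1)x}\,dx<\infty.$$

*A bound near the threshold.* Let $t_k(w,\tilde w)$ be the density of the candidate value $\tilde w=w(\tilde y)$. For $\tilde w>w(y_k)$ it is at most $(\sqrt{2\pi}\,\sigma_ky_k)^{-1}\le C$. By reversibility, when both arguments exceed $w(y_k)$,

$$t_k(w,\tilde w)=e^{w-\tilde w}t_k(\tilde w,w)\le Ce^{w-\tilde w}.$$

So every nonnegative function $f$ of $y$ supported in $F_k'$ satisfies $K_k'f\le f+Ce^{x_k}q_k(f)$. Iterating, and using the invariance of $q_k$ in Eq. (12), we get

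$$h_k\le Lh_{k+1}+Ce^{x_k}.$$

Now $Le^{x_{k+1}}=e^{x_k}$ and $h_m\le e^{x_m}$. Also $h_{k+i}(y)=0$ once $ia\ge x_k$. Therefore

$$h_k\le C(1+x_k)e^{x_k}.\tag{A1}$$

*Contraction away from the threshold.* We have $e^{w(y)}=\sqrt{2\pi}\,w'(y)e^{y^2/2}$, and

$$\big(w'(\tilde y)/w'(y)\big)^\lambda\le1+|\tilde y-y|/y.$$

For $\tilde y\sim\mathcal N(\rho_ky,\sigma_k^2)$, Gaussian integration gives

$$Ee^{\lambda(\tilde y^2-y^2)/2}=(1-\lambda\sigma_k^2)^{-1/2}\exp\Big\{-\frac{\lambda(1-\lambda)\sigma_k^2y^2}{2(1-\lambda\sigma_k^2)}\Big\}.$$

Under the law tilted by $e^{\lambda\tilde y^2/2}$, the variable $\tilde y$ has mean $\rho_ky/(1-\lambda\sigma_k^2)$ and variance $\sigma_k^2/(1-\lambda\sigma_k^2)$. So $|\tilde y-y|/y$ has tilted mean at most $C\sigma_k$. Hence, uniformly in $y>y_k$,

$$T_kV_k\le(1+C\sigma_k)e^{-\lambda(1-\lambda)\sigma_k^2y_k^2/2}\,V_k=(\psi(\lambda)+o(1))V_k\qquad(k\to\infty).\tag{A2}$$

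Since $0<1-\lambda<\kappa$, we have $L^{-\lambda}\sum_{j<L}\psi(\lambda)^j=G(1-\lambda)<1$. Choose $\psi_1\in(\psi(\lambda),1)$ such that $\vartheta:=L^{-\lambda}\sum_{j<L}\psi_1^j<1$.

The rejection probability $\Phi((y_k-\rho_ky)/\sigma_k)$ is nonincreasing in $y$. At $y=y_k+R/y_k$ it tends to $\Phi(s/2-R/s)$, which is less than $\psi_1-\psi(\lambda)$ for large $R$. Below that point $V_k$ is bounded uniformly in $k$. So there is $k_1$ such that $K_k'V_k\le\psi_1V_k+C$ on $F_k'$ for $k\ge k_1$.

As $V_{k+1}=L^{-\lambda}V_k$, there is a constant $R'$ such that

$$\sum_{j<L}(K_k')^jV_{k+1}\le\vartheta V_k+C\le V_k\qquad\text{whenever }k\ge k_1,\ x_k\ge R'.\tag{A3}$$

*Induction.* By Eq. (A1), there is $C_*\ge1$ such that $h_k\le C_*$ wherever $x_k\le R'$. Clearly $h_m\le C_*V_m$. Suppose that $h_{k+1}\le C_*V_{k+1}$ with $k\ge k_1$. Then $h_k\le C_*V_k$ holds for $x_k\ge R'$ by Eqs. (12) and (A3), and for $0\le x_k\le R'$ by the choice of $C_*$. This proves the bound for $k\ge k_1$.

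Finally, Eq. (A2) gives $K_k'V_k\le CV_k$ on $F_k'$ for every $k$. Each of the finitely many remaining levels therefore changes the constant by a bounded factor. □
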